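# Worst-case switching and mixing times for Moran dynamics with mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Moran process for $N$ individuals playing a matrix game with positive payoffs and a fixed number $n$ of strategies. With probability $\mu<(n-1)/n$, an offspring mutates to a uniformly chosen other strategy. We determine how slowly this process can mix when the game is chosen in the worst possible way. The answer changes at $\mu_n=(n-1)/(n+2)$. For fixed $\mu>\mu_n$ the worst mixing time is logarithmic, and we find it up to an additive constant. In a window of width $N^{-1/2}$ around $\mu_n$ it has order $\sqrt N$, and we find the exact limit of the worst total variation distance. When $\mu$ approaches $\mu_n$ from below more slowly than this, we find the sharp switching exponent. In all three regimes the bound is attained by a small perturbation of the pure coordination game on two strategies.

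## 1 Introduction

Mutation erodes the differences between the stable states of an evolving population. In infinite populations this is described by the replicator–mutator equation. Komarova, Niyogi and Nowak [12] computed mutation thresholds for symmetric families of games, and Duong and Han [9] counted equilibria of two-strategy games. For additive mutation, Bauer, Broom and Alonso [3] proved that the equilibrium is unique above a mutation rate that depends on the payoffs.

A finite population eventually forgets its initial state, and the question is how long this takes. Black, Traulsen and Galla [5] studied this mixing time for symmetric $2\times2$ games by simulation and WKB methods. For a fixed chain of Wright–Fisher type, Panageas, Srivastava and Vishnoi [15, 16] related fast and slow mixing to the attractors of the limiting map. Barbour, Brightwell and Luczak [2] proved cutoff for density-dependent chains near an attracting fixed point.

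DeVille and Galiardi [7] studied the Moran process with two evolutionarily stable strategies (ESS). They found that sufficiently frequent mutation merges the two stable mixtures, and they computed the exponentially long switching times before the merger. They also observed that their asymptotics are far from uniform in the parameters and lose accuracy near the bifurcation.

Our aim is to find the limits of these results. How much mutation guarantees fast mixing for *every* game, and how slow can the worst game be? We allow any fixed number of strategies and let the payoffs depend on $N$, so the estimates must hold uniformly through all bifurcations. With three or more strategies the chain is in general not reversible, and the birth–death formulas of [7] are unavailable.

The threshold is the point at which a faithful copy is three times as likely as any given error. For uniqueness of the deterministic equilibrium, this value follows readily from Birkhoff's contraction theorem [4]. Our contribution concerns finite populations: we prove matching upper and lower bounds, including the constants, above the threshold, in the critical window, and just below it.

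The three regimes resemble those of the Curie–Weiss model [8, 13], whose critical fluctuations also have a cubic drift (compare [6]). That is a single reversible model, whereas here we take a supremum over all games. We borrow two coupling ideas, reflection [14] and coupling by change of measure [1].

## 2 Model

### 2.1 Definition

Fix $n\ge2$. A *game* is an $n\times n$ matrix $A$ with positive entries. The state $x$ is the vector of strategy frequencies. Each individual is replaced at rate one, so time is measured in generations. The parent of the newcomer has type $i$ with probability
$$g_i=\frac{x_i(Ax)_i}{x\cdot Ax}.$$
The newcomer inherits this type with probability $1-\mu$, and has each other type with probability $\varepsilon=\mu/(n-1)$. We assume $0<\mu<(n-1)/n$ and put
$$\rho=\frac{1-\mu}{\varepsilon},\qquad P=\rho-1>0,\qquad\text{so that }\ \varepsilon=\frac1{n+P}.$$
The newcomer has type $j$ with probability $q_j=\varepsilon(1+Pg_j)$. Thus the move $i\to j$, which sends $x$ to $x+(e_j-e_i)/N$, has rate $Nx_iq_j$. For $n=2$ this is the process of [7]. We write $\mathcal L$ for its generator.

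Let $d_A(t)$ be the largest total variation distance between the laws at time $t$ from two initial states. It is nonincreasing and submultiplicative in $t$. The *worst-case mixing time* is
$$T_N=\sup_A\ \inf\{t:d_A(t)\le1/4\}.$$

### 2.2 Parameter regimes

There are three cases, separated by $\rho=3$, that is, by $\mu=\mu_n=(n-1)/(n+2)$. All limits are as $N\to\infty$.

**Theorem 1 (Case 1: frequent mutation).** *For fixed $\rho\in(1,3)$,*
$$T_N=\frac{\rho+1}{2(3-\rho)}\log N+O(1).$$

For the second case, consider the diffusion
$$dW=\Big(\frac{\lambda W}{4}-\frac{W^3}{16}\Big)dt+\sqrt{8(n+2)}\,dB. \tag{2.1}$$
Let $H_w$ be its hitting time of $0$ from $w>0$. Let $\Theta_\lambda(t)$ be the increasing limit of $\mathbb P(H_w>t)$ as $w\to\infty$.

**Theorem 2 (Case 2: the critical window).** *If $\sqrt N(\rho-3)\to\lambda\in\mathbb R$, then for every $t>0$,*
$$\sup_A d_A(t\sqrt N)\to\Theta_\lambda(t).$$
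*Consequently $T_N/\sqrt N$ converges to the unique solution of $\Theta_\lambda(t)=1/4$.*

**Theorem 3 (Case 3: metastability).** *If $\rho>3$, $\rho\to3$ and $N(\rho-3)^2\to\infty$, then*
$$T_N=\sqrt N\,\exp\left((1+o(1))\frac{N(\rho-3)^2}{16(n+2)}\right).$$
*For each fixed $\rho>3$ there is $c>0$ such that $T_N\ge e^{cN}$ for all large $N$.*

For $n=2$ the threshold is $\mu=1/4$. The coefficient in Theorem 1 is then $1/(8\mu-2)$, and the exponent in Theorem 3 is asymptotic to $4N(1/4-\mu)^2$.

### 2.3 The slowest game

We use the variables $y=x/\varepsilon$ and $p=Pg$, and write $Y_t$ for the rescaled process. Then $\sum_i y_i=n+P$, and the drift of $Y$ is
$$b(y)=\mathbf 1+p(y)-y.$$
Put $S=y_1+y_2$ and $D=y_1-y_2$. All our lower bounds use the game
$$A^\circ=\operatorname{diag}(1,1,N^{-1},\dots,N^{-1})+N^{-1}\mathbf 1\mathbf 1^{T}.$$
Each of its pure strategies is a strict ESS, and it is symmetric under the exchange of strategies 1 and 2. For $S\ge1$ its drift satisfies, up to errors $O(1/N)$,
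$$b_1+b_2=2+P-S,\qquad b_1-b_2=D\Big(\frac{2PS}{S^2+D^2}-1\Big),\qquad b_j=1-y_j\quad(j\ge3). \tag{2.2}$$

Except when proving the last sentence of Theorem 3, we may assume $P\le3$. The positive constants $c,C$ do not depend on $A$ or $N$. In Case 1 they may depend on $\rho$. In arguments about a given sequence of games and parameters, they may depend on that sequence.

## 3 Deterministic Analysis

Let $a>0$ be the small constant chosen in Appendix A.1. Let $\mathcal K$ and $\mathcal K_0$ be the parts of the hyperplane $\sum y_i=n+P$ on which all $y_i\ge1-a$ and all $y_i\ge1-a/2$, respectively. The set $\mathcal K$ is forward invariant under $\dot y=b(y)$. By Brouwer's theorem it contains an equilibrium $y^*$, and all $y_i^*\ge1$.

The formula for $b$ makes sense on the whole box $\mathcal B=[1-a,n+3]^n\supset\mathcal K$. The matrix
$$R_{ik}=A_{ik}y_k/(Ay)_i$$
is stochastic, and $\partial_k\log(Ay)_i=R_{ik}/y_k$. Hence the first and second derivatives of $\log g_i$ and $\log R_{ik}$ are bounded on $\mathcal B$, uniformly in $A$.

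### 3.1 One metric for all games

**Lemma 1.** *There is a smooth function $\psi$ on $(1-2a,\infty)$, with $\psi'>0$ and independent of $A$ and $P$, with the following property. Put $\xi_i=\psi(y_i)$, $\tilde b_i(y)=\psi'(y_i)b_i(y)$ and $r=r(y,y')=|\xi-\xi'|$. For all $y,y'\in\mathcal B$,*
$$(\xi-\xi')\cdot(\tilde b(y)-\tilde b(y'))\le\Lambda r^2-cr^4, \tag{3.1}$$
*where $\Lambda=-c(2-P)$ if $P\le2$ and $\Lambda=C(P-2)$ if $2\le P\le3$.*

The proof is in Appendix A.1. Note that $r$ is comparable to $|y-y'|$. For $\rho\le3$, the lemma shows that $y^*$ attracts all of $\mathcal K$, whatever the game.

### 3.2 Case 1: the rate of convergence

**Lemma 2.** *Fix $\rho\in(1,3)$ and let $\kappa=(3-\rho)/(\rho+1)$. Every solution in $\mathcal K$ satisfies $|y(t)-y^*|\le Ce^{-\kappa t}$.*

*Proof.* We use the infinitesimal form of Birkhoff's argument. For $\sum\delta_i=0$ put $v_i=\delta_i/y_i^*$. Then $\operatorname{osc}v=\max v-\min v$ is a norm of $\delta$, uniformly equivalent to $|\delta|$.

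The derivative of $p_i$ in direction $\delta$ is $p_i(\eta_i-\bar\eta)$, where $\eta=v+Rv$ and $\bar\eta=\sum g_k\eta_k$. Clearly $\operatorname{osc}\eta\le2\operatorname{osc}v$. At $y^*$, dividing this derivative by $y_i^*=1+p_i$ gives the average of $\eta-\bar\eta$ under the probability vector
$$\pi^i_k=\frac{g_k+p_i1_{k=i}}{1+p_i}.$$
If $i\ne j$ and $p_i\ge p_j$, then $\pi^i_k\le\pi^j_k$ for $k\ne i$. Since $p_j\le P(1-g_i)$,
$$\|\pi^i-\pi^j\|_{TV}=\pi^i_i-\pi^j_i\le\frac{(\rho^2-1)g_i(1-g_i)}{\rho+P^2g_i(1-g_i)}\le\frac{\rho-1}{\rho+1}.$$
So the Jacobian of $p$ at $y^*$ has norm at most $2(\rho-1)/(\rho+1)=1-\kappa$. The norm $\varphi(t)$ of $y(t)-y^*$ therefore satisfies $\dot\varphi\le(-\kappa+C\varphi)\varphi$ almost everywhere. Lemma 1 gives $\int_0^\infty\varphi\le C$, and the claim follows. ∎

### 3.3 Cases 2 and 3: reduction to a cubic

Near the threshold, a game either contracts quickly or is close to a coordination game between two strategies.

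**Lemma 3.** *Take a sequence of games, equilibria $y^*$, and parameters $P$ and $s>0$, with $s\to0$ and $(P-2)/s\to\lambda$. Along a subsequence, one of the following holds.*

*(I) For every $K$, eventually $(\xi-\xi^*)\cdot\tilde b(y)\le-Ksr^2$ for all $y\in\mathcal K$ with $r=r(y,y^*)\le K\sqrt s$.*

*(II) After relabelling the strategies, $y^*=(2,2,1,\dots,1)+O(\sqrt s)$, and there is a cubic*
$$F(w)=\beta+\frac{\lambda'w}{4}-\frac{w^3}{16},\qquad\lambda'\le\lambda,$$
*with the following property. Put $Z=(y_j-y_j^*)_{j\ge3}$ and $\bar Z=\sum_{j\ge3} Z_j$. For every $K$, uniformly over $y\in\mathcal K$ with $r(y,y^*)\le K\sqrt s$,*
$$\begin{aligned}b_1-b_2&=s^{3/2}F(D/\sqrt s)+\tfrac14D\bar Z+O(s|Z|)+o(s^{3/2}),\\ b_j&=-Z_j+O(s^{3/2})\qquad(j\ge3).\end{aligned} \tag{3.2}$$

The proof is in Appendix A.2. If $s\ge N^{-1/2}$, then (2.2) shows that $A^\circ$, with an equilibrium having $y_1^*=y_2^*$, satisfies (II) with $\beta=0$ and $\lambda'=\lambda$.

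## 4 Stochastic Analysis

Each upper bound has two steps. We first bring two copies of the process close together, and then convert closeness into a bound on total variation.

### 4.1 General estimates

There is a constant $t_0$ such that each of the following holds with probability at least $1-Ce^{-cN}$:

- from any initial state, $Y_{t_0}\in\mathcal K_0$;
- from any state in $\mathcal K_0$, the process stays in $\mathcal K$ until time $N$.

Indeed, $q_i\ge\varepsilon$. So the number of individuals of type $i$ at time $t$ dominates a sum of $N$ independent Bernoulli variables with total mean $N\varepsilon(1-e^{-t}+y_i(0)e^{-t})$. Hoeffding's inequality gives the first statement. It also gives $Y_i\ge1-3a/4$ on a time grid of spacing $\varepsilon a/8$ in $[0,N]$, when $Y_0\in\mathcal K_0$. Outside an exponentially unlikely event, no grid interval contains more than $N\varepsilon a/4$ replacements. This gives the second statement.

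Let $y(t)$ be a solution in $\mathcal K$ and $r=r(Y_t,y(t))$. By (3.1) and Taylor's formula, while $Y_t\in\mathcal K$,
$$(\partial_t+\mathcal L)r^2\le2\Lambda r^2-2cr^4+C/N. \tag{4.1}$$
Let $m(t)$ be the expectation of $r^2$ on the event that $Y$ has not yet left $\mathcal K$. Jensen's inequality gives
$$\dot m\le2\Lambda m-2cm^2+C/N. \tag{4.2}$$
If $P-2=O(s)$ and $Ns^2\ge1$, then $\dot m\le Cs^2-cm^2$. Taking $y(t)=y^*$, we obtain from any initial state in $\mathcal K$
$$m(t/s)\le Cs(1+1/t). \tag{4.3}$$

The second step is provided by the following lemma, proved in Appendix A.3.

**Lemma 4.** *There are constants $c,C,C_0$, depending only on $n$, such that the following holds for large $N$. Let $y,y'\in\mathcal K_0$ be states at distance $r$, let $0<t\le N$, and let $u\ge C_0\big((P-2)_+^{3/2}+N^{-1}\big)$. Put*
$$\alpha=\frac{Cr}{ut}+Ce^{-cN},\qquad \mathcal H=CNur.$$
*The total variation distance between the laws at time $t$ from $y$ and $y'$ is at most $\alpha+\sqrt{\mathcal H}$. If $\alpha\le1/2$, it is also at most $1-\frac14e^{-4\mathcal H-4}$.*

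### 4.2 Linear noise regime: proof of Theorem 1

Put $t_N=(\log N)/(2\kappa)$. Start (4.2) at time $t_0$, with the solution issuing from $Y_{t_0}$. Since $\Lambda<0$, we get $m\le C/N$. By Lemma 2, at time $t_0+t_N$ the process is within $KN^{-1/2}$ of $y^*$ with probability at least $1-C/K^2-o(1)$.

Apply Lemma 4 to any two such states, with $u=K^{-3}N^{-1/2}$ and $t=K^5$. Uniformly in $A$,
$$d_A(t_0+t_N+K^5)\le C/K+o(1).$$
A large fixed $K$ gives the upper bound.

For the lower bound, consider the solution of the error-free system (2.2) starting at $(1+P,1,\dots,1)$. It has $S\equiv2+P$ and $-\kappa D-CD^3\le\dot D\le-\kappa D$. Hence $D(t)\ge ce^{-\kappa t}$.

Start the process for $A^\circ$ within $O(1/N)$ of this initial point. The errors in (2.2) are absorbed by the last term of (4.2), so again $m\le C/N$. For a large fixed $K$, Chebyshev's inequality gives $D>0$ at time $t_N-K$ with probability at least $0.9$. Exchanging strategies 1 and 2 in the initial state makes this probability at most $0.1$. Thus $T_N\ge t_N-K$. ∎

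### 4.3 Diffusion approximation

The next lemma serves in both remaining cases. Let $\ell=(1,-1,0,\dots,0)$. Given a bounded, piecewise continuous function $u$ on $[0,t_1]$, define the *tilted process* by multiplying the rate of $i\to j$ at time $t$ by
$$1+\tfrac18s^{3/2}u(st)(\ell_j-\ell_i).$$

**Lemma 5.** *In the setting of Lemma 3, suppose that $Ns^2\ge1$, that $1/(Ns^2)\to\vartheta$, and that $r(Y_0,y^*)=O(\sqrt s)$. Fix $t_1>0$.*

*Under (I), the untilted process satisfies $r(Y_{t_1/s},y^*)/\sqrt s\to0$ in probability.*

*Under (II), suppose that $D_0/\sqrt s\to w_0$. For the tilted process, $Z_{t_1/s}/\sqrt s\to0$ in probability, and $(D_{t/s}/\sqrt s)_{t\le t_1}$ converges in law to the solution of*
$$dW=(F(W)+u(t))\,dt+\sqrt{8(n+2)\vartheta}\,dB,\qquad W_0=w_0.$$
*The relative entropy of the tilted path law on $[0,t_1/s]$ with respect to the original one is*
$$(1+o(1))\frac{Ns^2}{16(n+2)}\int_0^{t_1}u^2\,dt. \tag{4.4}$$

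*Proof.* Let $r=r(Y,y^*)$. The tilt changes the drift by $O(s^{3/2})$, so (4.1) gives $\mathcal Lr^2\le Cs^2$ in $\mathcal K$, with or without the tilt. Hence $r$ exceeds $K\sqrt s$ before time $t_1/s$ with probability at most $C/K^2$. We work on the complementary event and let $K\to\infty$ at the end.

Under (I) we have $\mathcal Lr^2\le-2Ksr^2+Cs^2$ in this ball. The expectation of $r^2/s$ at time $t_1/s$, on our event, is thus at most $Ce^{-2Kt_1}+C/K$. This proves the first claim.

Under (II), both $x$ and $q$ tend to $(2,2,1,\dots,1)/(n+2)$, so
$$\sum_{i,j}x_iq_j(\ell_j-\ell_i)^2=8\varepsilon+o(1). \tag{4.5}$$
The tilt therefore adds $s^{3/2}(u+o(1))$ to the drift of $D$. By (3.2),
$$Z_t=e^{-t}Z_0+O(s^{3/2})+\int_0^te^{t'-t}\,dM_{t'},$$
where $M$ is the martingale part of $Z$. The last integral is $O(N^{-1/2})=O(s)$ in $L^2$. This proves the claim about $Z$, and shows that $\int_0^{t_1/s}|Z|\,dt$ is bounded in probability.

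Put $\tilde D=D(1+\bar Z/4)=D+O(s)$. In the drift of $\tilde D$ the terms $D\bar Z/4$ cancel, leaving
$$s^{3/2}\big(F(\tilde D/\sqrt s)+u\big)+O(s|Z|)+o(s^{3/2}).$$
So $W^N_t=\tilde D_{t/s}/\sqrt s$ satisfies
$$W^N_t=w_0+\int_0^t\big(F(W^N)+u\big)\,dt'+M^N_t+o(1),$$
with the error tending to zero in probability, uniformly on $[0,t_1]$. The martingale $M^N$ has jumps $O(1/(N\sqrt s))$, and by (4.5) its predictable quadratic variation tends to $8(n+2)\vartheta t$. The martingale central limit theorem [10, Theorem 7.1.4] and Gronwall's inequality give the convergence.

Finally, multiplying a jump rate $\omega$ by $1+z$ costs relative entropy at rate $\omega\big((1+z)\log(1+z)-z\big)\sim\omega z^2/2$. With (4.5) and bounded convergence, this gives (4.4). ∎

**Proof of Theorem 2.** We first record the properties of $\Theta_\lambda$. Because of the cubic drift, $\mathbb EH_w$ is bounded in $w$. By the strong Markov property, the limit law of $H_w$ is that of $H_1$ plus an independent finite nonnegative variable. By Girsanov's theorem, $H_1$ has no atoms and has full support in $(0,\infty)$. So $\Theta_\lambda$ is continuous, runs from $1$ to $0$, and is strictly decreasing wherever it is less than $1$. The statement about $T_N$ therefore follows from the one about $d_A$. Put $s=N^{-1/2}$.

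*Lower bound.* Use $A^\circ$, started with $D_0/\sqrt s\to w>0$ and $Z_0=O(1/N)$. Compare it with the start obtained by exchanging strategies 1 and 2. The distance at time $t/s$ is at least $\mathbb P(D>0)-\mathbb P(D<0)$. By Lemma 5 with $u=0$, this tends to $\mathbb P(W_t>0)-\mathbb P(W_t<0)$ for (2.1). Since (2.1) is symmetric, the difference equals $\mathbb P(H_w>t)$. Now let $w\to\infty$.

*Upper bound.* Take any sequence of games and fix $\theta\in(0,t/2)$. By Section 4.1, at time $\theta/s$ the process is within $K\sqrt s$ of $y^*$, except with probability $C_\theta/K^2+o(1)$. So it suffices to bound the distance at time $(t-\theta)/s$ for any two sequences of initial states in this ball. Pass to a subsequence on which Lemma 3 holds and, under (II), both rescaled initial values of $D$ converge.

Under (II), let $W\ge W'$ be the two limiting diffusions, driven by opposite Brownian motions until they meet and equal afterwards. The half-difference $V=(W-W')/2$ has the same noise coefficient as (2.1). Since $W^3-W'^3\ge2V^3$ and $\lambda'\le\lambda$, its drift is at most $\lambda V/4-V^3/16$. By comparison with (2.1),
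$$\mathbb P(W_{t-2\theta}\ne W'_{t-2\theta})\le\Theta_\lambda(t-2\theta).$$
By Lemma 5 and Skorokhod's representation theorem, the two chains at time $(t-2\theta)/s$ can be coupled so that $r=o(\sqrt s)$, except with probability $\Theta_\lambda(t-2\theta)+o(1)$. Under (I) the same holds with exceptional probability $o(1)$.

Apply Lemma 4 for the remaining time $\theta/s$, with $u=Cs^{3/2}$. For $r=o(\sqrt s)$, both $\alpha$ and $\mathcal H$ tend to zero. Letting $K\to\infty$ and then $\theta\to0$ finishes the proof. ∎

### 4.4 Switching times: proof of Theorem 3

Put $s=P-2$ and $I_N=Ns^2/(16(n+2))$. In the notation above, $\lambda=1$ and $\vartheta=0$.

#### 4.4.1 Upper bound

Take any sequence of games and pass to a subsequence as in Lemma 3. By Section 4.1 there is a constant $K$ such that, from any start, the process is within $K\sqrt s$ of $y^*$ at time $t_0+1/s$ with probability at least $1/2$.

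We claim that there are points $y^\circ=y^*+O(\sqrt s)$ with the following property. For every small $\theta>0$ there is $t_1$ such that, for large $N$ and every start in this ball,
$$\mathbb P\big(r(Y_{t_1/s},y^\circ)\le\theta\sqrt s\big)\ge e^{-(1+C\theta)I_N}. \tag{4.6}$$
Under (I), take $y^\circ=y^*$ and use Lemma 5.

Under (II) we may assume $\beta\ge0$, by exchanging strategies 1 and 2. Let $w^\circ\ge0$ be the largest zero of $F$, and let $y^\circ$ have $D=w^\circ\sqrt s$ and $Z=0$. Then $F<0$ beyond $w^\circ$, and $F\ge0$ on $[0,w^\circ]$ by concavity. For $w<0$ we have $F(w)\ge w/4-w^3/16$. Hence the negative part $F_-$ satisfies
$$\int_{-\infty}^{w^\circ}F_-\,dw\le\int_0^2\Big(\frac w4-\frac{w^3}{16}\Big)dw=\frac14.$$

It suffices to prove (4.6) for initial states with $D_0/\sqrt s\to w_0$, provided $t_1$ does not depend on $w_0$. Steer the equation $\dot w=F(w)+u$ from $w_0$ using $u=2F_-(w)+\theta$ below $w^\circ$, $u=-\theta$ above $w^\circ$, and $u=0$ after arrival. The path moves towards $w^\circ$ at speed $|F|+\theta$, so it arrives by time $t_1=C/\theta$. Since $(2F_-+\theta)^2\le(4F_-+\theta)(|F|+\theta)$,
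$$\int_0^{t_1}u^2\,dt\le1+C\theta.$$

Tilt the process by this function of time. By Lemma 5, the event $E$ in (4.6) has tilted probability $\tilde{\mathbb P}(E)\to1$, and the relative entropy $\mathrm{Ent}$ is at most $(1+C\theta)I_N$. The inequality $\log\mathbb P(E)\ge-(\mathrm{Ent}+\log2)/\tilde{\mathbb P}(E)$ now gives (4.6).

Thus, at a common time, the laws from any two initial states each contain a component of mass $\frac12e^{-(1+C\theta)I_N}$ supported within $\theta\sqrt s$ of $y^\circ$. We couple these two components with each other, so this mass is paid for only once. Lemma 4, with $u=2C_0s^{3/2}$ and $t=1/s$, applies to them with $\alpha\le C\theta+o(1)\le1/2$ and $\mathcal H\le C\theta I_N$. Since $I_N\to\infty$, we conclude that
$$d_A(C_\theta/s)\le1-e^{-(1+C\theta)I_N}.$$
By submultiplicativity, the mixing time is at most $C_\theta s^{-1}e^{(1+C\theta)I_N}$. As $s^{-1}\le\sqrt N$ and $\theta$ is arbitrary, the upper bound follows.

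#### 4.4.2 Lower bound

We use the following consequence of Dynkin's formula. Suppose that $\mathcal Le^{N\Phi}\le0$ on $\{L_0\le\Phi\le L\}$, that $\mathcal Le^{N\Phi}\le\gamma e^{N\Phi}$ on $\{\Phi<L_0\}$ with $\gamma\ge0$, and that $\Phi\le L_0$ initially. Then
$$\mathbb P(\Phi\text{ exceeds }L\text{ by time }t)\le(1+\gamma t)e^{-N(L-L_0)}. \tag{4.7}$$

Take the game $A^\circ$, a small $\theta>0$ and a large $K$. Put
$$\sigma=S-2-P,\qquad U(D)=\frac{\varepsilon}{256}(D^2-4s)^2,\qquad\Phi=Ks\sigma^2+(1-\theta)U(D),$$
and let $L_0=\theta s^2$ and $L=(1-2\theta)\varepsilon s^2/16$. With $F_0(D)=sD/4-D^3/16$ we have $U'=-\varepsilon F_0/4$ and $U(0)=\varepsilon s^2/16$.

On $\{\Phi\le L\}$ we have $|\sigma|\le C\sqrt s$ and $c_\theta\sqrt s\le|D|\le3\sqrt s$. In particular, $D$ cannot change sign before $\Phi$ exceeds $L$. On this set (2.2) gives
$$b_1+b_2=-\sigma+O(1/N),\qquad b_1-b_2=F_0(D)+O(\sqrt s\,|\sigma|)+o(s^{3/2}).$$
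Also $\nabla\Phi=o(1)$ and $\nabla^2\Phi=O(s)$ there, so
$$\frac{\mathcal Le^{N\Phi}}{Ne^{N\Phi}}\le b\cdot\nabla\Phi+\frac{1+o(1)}{2\varepsilon^2}\sum_{i,j}x_iq_j(\partial_j\Phi-\partial_i\Phi)^2+O(s/N).$$

Relation (4.5) still holds, because $x_1,x_2,q_1,q_2$ are all $2\varepsilon+o(1)$. In the quadratic sum, the terms involving $\sigma$ are $o(s\sigma^2+s^3)$. The right side is therefore at most
$$-(2K-o(1))s\sigma^2+Cs^2|\sigma|-\frac{\varepsilon}{4}\theta(1-\theta)F_0^2+o(s^3),$$
with $C$ independent of $K$. For large $N$ this is at most
$$-Ks\sigma^2-c\theta F_0^2+Cs^3/K+o(s^3).$$

On $\{L_0\le\Phi\le L\}$, either $Ks\sigma^2\ge\theta s^2/2$ or $U\ge\theta s^2/2$. In the second case $F_0^2\ge c_\theta s^3$. For large $K$, the bound is negative in both cases. Thus (4.7) applies with $\gamma=CNs^3$.

Start within $O(1/N)$ of a point with $\sigma=0$ and $D=2\sqrt s$. With probability tending to one, $D$ stays positive until time
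$$t=s^{-1}e^{N(L-2L_0)}\ge\sqrt N\,e^{(1-C\theta)I_N}.$$
From the mirror-image start it stays negative. Hence $T_N\ge t$, and $\theta$ is arbitrary.

Finally, fix $P>2$. The error-free $(S,D)$ system (2.2) has the equilibrium $(2+P,\sqrt{P^2-4})$, whose Jacobian is triangular with negative diagonal. Let $V$ be a positive definite quadratic Lyapunov function centred there, and let $\Phi=\theta V$. Near the equilibrium,
$$\mathcal Le^{N\Phi}\le\big(N(-c\theta+C\theta^2)V+C\big)e^{N\Phi}.$$
For small fixed $\theta$ and $0<L_0<L$, (4.7) shows that $D$ keeps its sign for time $e^{cN}$ with probability tending to one. The mirror-image start again gives $T_N\ge e^{cN}$. ∎

## 5 Discussion

We have found the slowest mixing that a positive matrix game can produce above, at, and just below the mutation threshold. Two points bear directly on [7].

1. In these regimes, no choice of asymmetric payoffs, and no use of the remaining strategies, is slower to leading order than a symmetric contest between two strategies. The threshold $\mu_n$ cannot be lowered, even among games in which every pure strategy is an ESS.

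2. For an individual game, a merger of the stable mixtures need not be permanent. Take $n=2$ and the payoff rows $(200,1)$ and $(196,6)$. Both strategies are ESS, so the system is bistable for small $\mu$. With $z=x_1/x_2$, the drift of $x_1$ has the sign of
$$6+(201-5/\mu)z+(4/\mu-5)z^2-200z^3.$$
At $\mu=1/100$ this cubic is strictly decreasing, so there is one equilibrium. At $\mu=1/53$ its signs at $z=0,\frac14,\frac12,1$ are $+,-,+,-$, so bistability has returned. This diagram is not among those described in [7]. By Lemma 1, no such return is possible for $\mu_n\le\mu<(n-1)/n$.

We have not determined the exact worst-case exponent for a fixed $\mu<\mu_n$. Nonuniform mutation, and $n$ growing with $N$, are also not covered.

## A Details of the proofs

### A.1 Proof of Lemma 1

We use the Shahshahani metric [17] in the shifted variables $z_i=y_i-1$, modified near $z_i=0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put
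$$h(z)=z+2a\chi(z),\qquad\psi(y)=\int_1^{y-1}h(z)^{-1/2}\,dz.$$
For small $a$ we claim that, for $z\in[-a,n+2]$ and $p\in[0,3]$,
$$p(1-h')-2h+zh'\le-\big(4+c(z-1)^2\big)\frac{h^2}{(1+z)^2}. \tag{A.1}$$
For $z\ge1/2$ we have $h=z$, and the claim follows from $(1+z)^2/z=4+(z-1)^2/z$.

For $z\le1/2$, let $E$ be the left side plus $4h^2/(1+z)^2$. By compactness it suffices to show that $E<0$. On $[1/4,1/2]$ we have $E=-z(1-z)^2/(1+z)^2+O(a)$. On $[-a,1/4]$ we have $h=z+2a>0$ and
$$E\le-h\Big(1-\frac{4h}{(1+z)^2}\Big)\le-h\Big(\frac9{25}-O(a)\Big).$$
This proves (A.1) and fixes $a$.

Now let $y\in\mathcal B$ and $\delta\in\mathbb R^n$. Put $h_i=h(z_i)$, $\|\delta\|^2=\sum\delta_i^2/h_i$, $v_i=\delta_i/y_i$ and $\eta=v+Rv$. As in Lemma 2, the derivative of $p_i$ in direction $\delta$ is $p_i(\eta_i-\bar\eta)$. Let $Q(y,\delta)$ be the time derivative of $\|\delta\|^2$ under the flow and its linearization. With $w_i=\delta_i/h_i$, and using $\dot z_i=p_i-z_i$,
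$$Q=\sum_i\Big[2w_ip_i(\eta_i-\bar\eta)-w_i^2\big(2h_i+h_i'(p_i-z_i)\big)\Big].$$
The inequality $2w_i(\eta_i-\bar\eta)\le w_i^2+(\eta_i-\bar\eta)^2$ and (A.1) give
$$Q\le P\operatorname{Var}_g(\eta)-4|v|^2-c\sum_i(y_i-2)^2v_i^2. \tag{A.2}$$
Since $\operatorname{osc}\eta\le2\operatorname{osc}v$, we have $\operatorname{Var}_g(\eta)\le(\operatorname{osc}v)^2\le2|v|^2$. So the first two terms total at most $2(P-2)|v|^2$.

In the coordinates $\xi$, the set $\mathcal B$ is again a box. The vector $\delta$ becomes $\hat\delta$, with $|\hat\delta|=\|\delta\|$, and $Q=2\hat\delta\cdot J\hat\delta$, where $J$ is the Jacobian of $\tilde b$ in $\xi$. Also $|v_i|$ is comparable to $|\hat\delta_i|$, and $|y_i-2|$ to $|\xi_i|$. Hence
$$\hat\delta\cdot J\hat\delta\le\Lambda|\hat\delta|^2-c\sum_i\xi_i^2\hat\delta_i^2.$$
Integrate along the segment from $\xi'$ to $\xi$, with $\hat\delta=\xi-\xi'$. The mean of the squared $i$th coordinate on this segment is at least $\hat\delta_i^2/12$, and $\sum\hat\delta_i^4\ge r^4/n$. This proves (3.1). ∎

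### A.2 Proof of Lemma 3

Suppose (I) fails. By the mean value theorem, along a subsequence there are $\hat y\in\mathcal B$ with $\hat y=y^*+O(\sqrt s)$ and $\delta\ne0$ such that $Q(\hat y,\delta)\ge-Cs\|\delta\|^2$.

*The shape of the game.* Normalize so that $|v|^2=2$. Then $\operatorname{Var}_g(\eta)\le4$, and (A.2) gives
$$\operatorname{Var}_g(\eta)\ge4-O(s),\qquad\sum_i(\hat y_i-2)^2v_i^2=O(s).$$
Relabel so that $v_1=\max v$ and $v_2=\min v$. Every $\eta_i$ lies in $[2v_2,2v_1]$, and
$$\begin{aligned}\operatorname{Var}_g(\eta)&\le\sum_ig_i(\eta_i-v_1-v_2)^2\\&=4-(v_1+v_2)^2-2\sum_{j\ge3}v_j^2-\sum_ig_i(2v_1-\eta_i)(\eta_i-2v_2).\end{aligned}$$
Each subtracted term is therefore $O(s)$. It follows that $v=\ell+O(\sqrt s)$ and $\hat y_1,\hat y_2=2+O(\sqrt s)$. For $j\ge3$,
$$(2v_1-\eta_j)(\eta_j-2v_2)\ge(v_1-v_j)(v_j-v_2)\ge1/2,$$
so $g_j=O(s)$.

Consequently $g_1g_2(\eta_1-\eta_2)^2\ge4-O(s)$, while $0\le\eta_1-\eta_2\le2(v_1-v_2)\le4$. This forces $g_1,g_2=1/2+O(\sqrt s)$, and also $v_1-(Rv)_1=O(s)$ and $(Rv)_2-v_2=O(s)$. Hence $R_{1k}=O(s)$ for $k\ne1$ and $R_{2k}=O(s)$ for $k\ne2$.

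These entries of $R$, and the $g_j$ with $j\ge3$, have bounded logarithmic derivatives. So they and their gradients are $O(s)$ throughout $\mathcal B$. This gives the location of $y^*$ and the second line of (3.2).

*The drift of $D$.* Use $(D,Z)$ as coordinates on $\mathcal K$, so that $S=S^*-\bar Z$. We have
$$b_1-b_2=(p_1+p_2)\tanh\zeta-D,$$
where
$$\zeta=\frac12\log\frac{g_1}{g_2}=\log\frac{S+D}{S-D}+\frac12\log\frac{A_{11}R_{22}}{A_{22}R_{11}}.$$
Within $O(\sqrt s)$ of $y^*$, both $D$ and $\zeta$ are $O(\sqrt s)$, and $p_1+p_2=2+O(s)$. The gradients of $p_1+p_2$ and of the last term of $\zeta$ are $O(s)$. Thus
$$\partial_{Z_j}(b_1-b_2)=D/4+O(s),$$
which accounts for the terms involving $Z$ in (3.2).

It remains to study $G(D)=b_1-b_2$ on the line $Z=0$. There $p_1+p_2=S^*-2+O(s^{3/2})$, with $2+P-O(s)\le S^*\le2+P$. Moreover,
$$\partial_D\zeta=\frac{2S^*}{S^{*2}-D^2}-e,\qquad e=\frac14\Big(\frac{1-R_{11}+R_{21}}{y_1}+\frac{1-R_{22}+R_{12}}{y_2}\Big)\ge0.$$
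Here $e=e^*+O(s^{3/2})$, where $e^*=O(s)$ is the value at $y^*$.

These estimates first give $G'=O(s)$. Since $G(D^*)=0$, we get $G=O(s^{3/2})$, and so $\tanh\zeta=D/2+O(s^{3/2})$. Substituting this into
$$G'=(p_1+p_2)(1-\tanh^2\zeta)\,\partial_D\zeta-1+O(s^{3/2})$$
yields
$$G'(D)=\frac{S^*-4-8e^*}{4}-\frac{3D^2}{16}+O(s^{3/2}).$$
Pass to a subsequence on which $D^*/\sqrt s$ converges and $(S^*-4-8e^*)/s\to\lambda'$. Then $\lambda'\le\lambda$, and integrating from $D^*$ proves (3.2). ∎

### A.3 Proof of Lemma 4

Couple $Y$ and $Y'$ so that each move is made jointly at the smaller of its two rates, and by one copy alone at the excess rate. Let $\tau$ be the first time that the copies meet or one of them leaves $\mathcal K$. Before $\tau$, give $Y'$ an extra move $i\to j$ at rate $Nu$, where $i$ maximizes and $j$ minimizes $Y_k'-Y_k$. Once the copies meet, they move together.

*The meeting time.* Let $\Delta$ be the change in $\xi-\xi'$ caused by a move. The change in $r$ is at most
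$$\frac{(\xi-\xi')\cdot\Delta}{r}+\frac{|\Delta|^2}{2r}.$$
Joint moves have total rate at most $N$ and $\Delta=O(r/N)$, with Taylor remainder $O(r/N^2)$. Ordinary single moves have total rate $O(Nr)$ and $\Delta=O(1/N)$, with remainder $O(1/N^2)$. By (3.1), these moves contribute at most
$$\Lambda r-cr^3+C/N\le C(P-2)_+^{3/2}+C/N$$
to the drift of $r$.

The extra move shortens two coordinate differences by one lattice step each, without overshooting. One of the two is the largest in absolute value. So it decreases $r^2$ by at least $cr/N$, and $r$ by at least $c/N$. If $C_0$ is large, the total drift of $r$ before $\tau$ is at most $-cu$. Hence $\mathbb E\tau\le Cr/u$.

The extra moves only lower a coordinate of $Y'$ that exceeds the same coordinate of $Y$, and never take it below that coordinate. Thus $\min(Y_k,Y_k')$ never decreases in an extra move. In ordinary moves its drift is at least $1-\min(Y_k,Y'_k)$. This is clear when $Y_k\ne Y'_k$ and the smaller one remains smallest, but ties need care, so we verify confinement through an exponential function instead.

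Let $\phi=e^{-\theta NY_k}+e^{-\theta NY'_k}$, with $\theta>0$ small. An ordinary move changes each summand according to the generator $\mathcal L$ of its own copy. Since $b_k\ge1-y_k$, the drift of a summand is nonpositive when its coordinate is at most $1-a/2$. Hence $\phi$ gains at rate at most $CNe^{-\theta N(1-a/2)}$ from ordinary moves.

Stop also when some coordinate of $Y$ falls below $1-3a/4$. Applied to the first summand alone, (4.7) shows that this happens before time $N$ with probability at most $Ce^{-cN}$. Until then, an extra move increases $\phi$ by at most $e^{-\theta N(1-3a/4)}$, and the expected number of extra moves is $Nu\,\mathbb E\tau\le CN$. Leaving $\mathcal K$ through coordinate $k$ requires $\phi\ge e^{-\theta N(1-a)}$. By Dynkin's formula, an exit at time $\tau\le N$ therefore has probability at most $Ce^{-cN}$. Together with Markov's inequality for $\tau$, this gives
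$$\mathbb P(Y_t\ne Y_t')\le\alpha.$$

*The cost of the extra moves.* The first copy has the correct law. We compare the second with the true process using the likelihood formula for point processes [11]. Adding $Nu$ to a rate $\omega$ costs relative entropy at rate at most $(Nu)^2/\omega$. The intensities of $Y'$ in its own filtration are conditional expectations of those in the joint filtration, so by Jensen's inequality the same bound applies to the law of $Y'$ alone. On $\mathcal K$ all rates are at least $cN$. The relative entropy is thus at most
$$CNu^2\,\mathbb E\tau\le\mathcal H.$$
Pinsker's inequality gives the first assertion.

For the second, let $\nu_0$ and $\tilde\nu$ be the laws of $Y_t$ and $Y_t'$, and let $\nu$ be the true law from $y'$. The $\tilde\nu$-mean of $(\log(\tilde\nu/\nu))_+$ is at most $\mathcal H+1$. So the set $E=\{\tilde\nu\le e^{4\mathcal H+4}\nu\}$ has $\tilde\nu(E)\ge3/4$. If $\alpha\le1/2$, then
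$$\sum\min(\nu_0,\nu)\ge e^{-4\mathcal H-4}\sum_E\min(\nu_0,\tilde\nu)\ge\tfrac14e^{-4\mathcal H-4}.\qquad∎$$
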